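\documentclass{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\err}{\mathcal{E}_n}
\newcommand{\bias}{\mathcal{B}_n}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\cut}{cut}
\DeclareMathOperator{\ncut}{NCut}
\DeclareMathOperator{\cheeger}{CheegerCut}
\DeclareMathOperator{\xcut}{XCut}
\DeclareMathOperator{\xlim}{XCutLim}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\area}{area}

\begin{document}
\title{How fast graph clustering quality measures converge\\
on nearest neighbor graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the normalized cut and the Cheeger cut that a fixed surface induces
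on the $k$-nearest neighbor graph of $n$ random points in $\R^d$. For
hyperplanes and $d\ge2$, Maier, von Luxburg and Hein proved convergence if
$k/\log n\to\infty$, with best rate $(\log n/n)^{1/(d+2)}$. We show that, with
an explicit normalization, almost sure convergence holds for every
$1\le k=o(n)$, uniformly over surfaces of bounded curvature. For the original
normalization we determine the optimal rates, with matching lower bounds. They
depend on the type of the graph: $n^{-1/(d+1)}$ for the directed graph
($n^{-2/5}$ if $d=1$), and $n^{-1/(d+2)}$ for the mutual and the symmetric
graph. For the directed graph we also compute the leading bias and prove a
central limit theorem. Gaussian weights are covered for every ratio of
bandwidth and neighbor radius.
\end{abstract}

\section{Introduction}

Graph-based clustering starts by joining each data point to the points near it.
A partition of the data is then judged by a quality measure such as the
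normalized cut or the Cheeger cut, which compares the weight of the edges
between the clusters with the volumes of the clusters. If the data are a random
sample, one would like to know what these measures estimate, how accurately they
do so, and how many neighbors are needed.

\citet{MLH} identified the limits for partitions by a hyperplane. Their
Theorem~1 treats the $k$-nearest neighbor (kNN) graph. In the unweighted case it
requires $k/\log n\to\infty$ for $d\ge2$ and $k/\sqrt{n\log n}\to\infty$ for
$d=1$. The rates stated there, $(\log n/n)^{1/(d+2)}$ and $(\log n/n)^{1/5}$,
come from balancing upper bounds, and they are the same for the directed, the
mutual and the symmetric graph. Curved surfaces and uniform convergence are
posed as open problems.

Much more is known for the $r$-neighborhood graph, where the cut is a
$U$-statistic. \citet{GSB} find the orders of its bias and variance and prove a
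central limit theorem. \citet{APP} obtain uniform convergence over sets of
controlled reach if $nr^{2d+1}\to\infty$. The minimum over all partitions of the
sample is a different problem, which we do not treat. For the $r$-graph see
\citet{MP} and \citet{GMT}; for the kNN graph, \citet{GT} proves consistency,
without rates, if $d\ge3$ and $k/\log n\to\infty$. When $k$ is fixed, kNN cuts
belong to the setting of the limit theorems for stabilizing surface functionals
\citep{Yukich,LSY}, but these do not track the dependence on $k$. A central
limit theorem with growing $k$ is given by \citet{Kanekar} for a two-sample
statistic, whose edges are spread over the whole support.

In this paper we give a sharp form of the theorem of \citet{MLH}. In a first
step we prove an error bound that holds for all $k$, for general weights and for
curved surfaces. For unweighted graphs in dimension $d\ge2$ it removes every
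lower bound on $k$, and it can be made uniform in the surface. In a second step
we compute the leading error terms and deduce the optimal rates. The
exponent $1/(d+2)$ turns out to be correct for the two undirected graphs and not
for the directed one. The slow term is a constant factor that does not depend on
the distribution. Dividing it out gives the rate $n^{-1/\max\{3,d\}}$ on all
three graphs.

Section~\ref{sec:def} fixes the notation, and Section~\ref{sec:main} states the
results. Section~\ref{sec:ex} contains the examples behind the lower bounds. The
proofs are collected in Section~\ref{sec:proofs}.

\section{Definitions and assumptions}\label{sec:def}

For two points of a finite set we write $x\to y$ if fewer than $k$ of the
remaining points are closer to $x$ than $y$ is. The edge indicator $a(x,y)$
equals one
\begin{itemize}
\item in the \emph{directed} graph, if $x\to y$;
\item in the \emph{mutual} graph, if $x\to y$ and $y\to x$;
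\item in the \emph{symmetric} graph, if $x\to y$ or $y\to x$.
\end{itemize}
Given points $x_1,\dots,x_n$, a weight function $f$ and a partition $(H^+,H^-)$
of $\R^d$, put $w_{ij}=a(x_i,x_j)f(|x_i-x_j|)$ and
\[
\cut_n=\sum_{x_i\in H^+,\,x_j\in H^-}(w_{ij}+w_{ji}),\qquad
\vol_n(H)=\sum_{x_i\in H}\sum_{j\ne i}w_{ij}.
\]
The symbol $\xcut$ stands for either of
\begin{equation}\label{eq:xcut}
\ncut=\frac{\cut}{\vol(H^+)}+\frac{\cut}{\vol(H^-)},\qquad
\cheeger=\frac{\cut}{\min\{\vol(H^+),\vol(H^-)\}}.
\end{equation}
The weight function is non-increasing and has a scale $\sigma>0$ with
\[
\tfrac12\one\{u\le\sigma\}\le f(u)\le\min\{1,e^{1-u/\sigma}\}.
\]
This includes the Gaussian weights $e^{-u^2/(2\sigma^2)}$, whose normalizing
factor cancels in \eqref{eq:xcut}. The unweighted graph is $f\equiv1$,
$\sigma=\infty$. Both $k\in\{1,\dots,n-1\}$ and $f$ may depend on $n$. We set
\[
r=(k/n)^{1/d},\qquad h=\min\{r,\sigma\},\qquad N=\min\{nh,\;n^2h^{d+1}\}.
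\]
If $\sigma\ge r$, then $N=nr\ge n^{1-1/d}$.

We write $B(x,u)$ for the closed ball, $\eta_d$ for the volume of the unit ball
($\eta_0=1$), $\mathcal L_d$ for Lebesgue measure and $\area$ for
$(d-1)$-dimensional Hausdorff measure. Our \textbf{general assumptions} are that
for some $L\ge1$:
{\em\begin{itemize}
\item The points $x_i$ are independent with law $\mu$ and density $p$, which
vanishes outside a compact set $C\subseteq B(0,L)$. On $C$ the density is
$L$-Lipschitz and $1/L\le p\le L$.
\item Let $\delta_C$ be the distance to $\partial C$. For $u\le1$ and $x\in C$ we
have $\mathcal L_d(B(x,u)\cap C)\ge u^d/L$ and
$\mathcal L_d(C\cap\{\delta_C\le u\})\le Lu$.
\item $H^+$ is closed, with boundary $S$. For each $s\in S$ there are orthonormal
coordinates centered at $s$ in which $H^+$ agrees on $B(s,1/L)$ with
$\{y_d\ge g(y_1,\dots,y_{d-1})\}$. Here $g\in C^2(\R^{d-1})$, $g(0)=0$,
$\nabla g(0)=0$ and $\|\nabla^2g\|\le L$.
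\item $\mu(H^\pm)\ge1/L$, $\area(S\cap C)\ge1/L$, and
$\area(S\cap\{\delta_C\le u\})\le Lu$ for $u\le1$.
\end{itemize}}
\noindent
Partitions with the last two properties are called \emph{$L$-regular}. We speak
of the \emph{smooth case} if, in addition, $p$ is differentiable in the interior
of $C$, the set $C$ is a possibly disconnected domain with $C^2$ boundary, and
$S$ meets $\partial C$ transversally. This contains the setting of \citet{MLH}:
a smooth support (finitely many intervals if $d=1$) cut by a hyperplane.

The unit normal of $S$ is $\nu$, and $\delta_S$ is the distance to $S$. The
letters $K$ and $c$ denote positive constants that depend only on $d$ and $L$ and
may change from line to line. The sample size is always larger than such a
constant. A bounded part of $S$ is covered by boundedly many graph patches.
Hence $S_0=S\cap B(0,L)$ has area at most $K$, and $\mu(\delta_S\le u)\le Ku$.
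For the same reason, if $u\le L$, a $u$-separated subset of
$C\cap\{\delta_S\le4u\}$ has at most $Ku^{1-d}$ points.

\section{Main results: Convergence rates of $\ncut$ and $\cheeger$}
\label{sec:main}

Whether two points are joined depends on the numbers of points in two
overlapping balls. Let $\rho\in(0,1)$ be the fraction of a unit ball that is
covered by a second unit ball centered on its boundary. Take independent Poisson
processes $P_0,P_1,P_2$ on $[0,\infty)$ with rates $\rho,1-\rho,1-\rho$, and let
$T_i$ be the $k$-th arrival time of $P_0+P_i$. Define
\[
T=T_1\ \text{(directed)},\qquad T=\min\{T_1,T_2\}\ \text{(mutual)},\qquad
T=\max\{T_1,T_2\}\ \text{(symmetric)},
\]
and $R(x)=(T/(n\eta_dp(x)))^{1/d}$. We use the cap and ball integrals of
\citet{MLH},
\[
F_C(v)=\eta_{d-1}\int_0^vu^df(u)\,du,\qquad
F_B(v)=d\eta_d\int_0^vu^{d-1}f(u)\,du,
\]
but evaluate them at this random radius:
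\[
\cut_n^*=2n^2\int_{S\cap C}p^2(s)\,\E F_C(R(s))\,ds,\qquad
\vol_n^*(H)=n^2\int_{H\cap C}p^2(x)\,\E F_B(R(x))\,dx.
\]
Inserting these numbers in \eqref{eq:xcut} defines $\xcut_n^*$.

\begin{theorem}[$\ncut$ and $\cheeger$ for all $k$ and all weights]\label{thm:all}
Consider any of the three kNN graphs, and let $h\to0$.
\begin{itemize}
\item If $N\to\infty$, then $\xcut_n/\xcut_n^*=1+O_P(h+N^{-1/2})$.
\item If $N/\log n\to\infty$, then $\xcut_n/\xcut_n^*\to1$ almost surely. If
moreover $\sigma\ge r$, the error is almost surely $O(r+\sqrt{\log n/(nr)})$.
\end{itemize}
\end{theorem}

The choice $k=n-1$ gives the complete weighted graph and, with a truncated $f$,
the $r$-graph. For these graphs the order $h+N^{-1/2}$ is due to \citet{GSB}.

Let $\xlim$ be the limit that \citet{MLH} found for the unweighted kNN graph. It
is the value of \eqref{eq:xcut} for the volumes $\mu(H^\pm)$ and the cut
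\[
\frac{2\eta_{d-1}}{(d+1)\eta_d^{1+1/d}}\,P_S,\qquad\text{where}\quad
P_S=\int_{S\cap C}p^{1-1/d}(s)\,ds.
\]
For $f\equiv1$ the definitions give
\begin{equation}\label{eq:theta}
\xcut_n^*=r\,\theta_k\,\xlim,\qquad
\theta_k=\frac{\E T^{1+1/d}}{k^{1/d}\,\E T}.
\end{equation}
By Lemma~\ref{lem:T}, as $k\to\infty$,
\begin{equation}\label{eq:thetaexp}
\theta_k-1\sim\frac{d+1}{2d^2k}\ \ \text{(directed)},\qquad
\theta_k-1\sim\pm\frac1d\sqrt{\frac{1-\rho}{\pi k}}\ \
\text{($+$ symmetric, $-$ mutual)}.
\end{equation}
We define the relative error
\[
\err=\frac{\xcut_n}{r\,\xlim}-1.
\]
For the unweighted graph, the error $\Delta_n$ of \citet{MLH} equals
$|\err|\xlim$.

\begin{corollary}[Conditions for almost sure convergence]\label{cor:as}
Let $k/n\to0$. The following limits hold almost surely on all three graphs.
\begin{itemize}
\item Let the graph be unweighted, or have Gaussian weights with
$r/\sigma\to0$. If $d\ge2$, then $\xcut_n/(r\theta_k)\to\xlim$ for every
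sequence $k\ge1$. Thus $k\to\infty$ suffices for $\err\to0$, and on the directed
and the symmetric graph it is also necessary. If $d=1$, then
$k/\log n\to\infty$ suffices.
\item For Gaussian weights with $r/\sigma\to\infty$, let
$\min\{n\sigma,n^2\sigma^{d+1}\}/\log n\to\infty$. Then $\xcut_n/\sigma$ tends
to the value of \eqref{eq:xcut} for the cut $\sqrt{2/\pi}\int_Sp^2$ and the
volumes $\int_{H^\pm}p^2$.
\item For Gaussian weights with $r/\sigma\to\lambda\in(0,\infty)$, let
$k\to\infty$, and $k/\log n\to\infty$ if $d=1$. Then $\xcut_n/\sigma$ tends to
the value of $\xcut_n^*$ computed with $\sigma=1$ and
$R(x)=\lambda(\eta_dp(x))^{-1/d}$.
\end{itemize}
\end{corollary}

In the second case \citet{MLH} need $k/\log n\to\infty$,
$n\sigma^{d+1}/\log n\to\infty$ and $r\ge\sigma^\alpha$ for some $\alpha<1$. The
third case is not covered by their theorem.

\begin{theorem}[Optimal rates on the unweighted graphs]\label{thm:rates}
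Let $f\equiv1$.
\begin{itemize}
\item On the directed graph with $d\ge2$, the choice $k\asymp n^{1/(d+1)}$ gives
$\err=O_P(n^{-1/(d+1)})$.
\item On the directed graph with $d=1$, let $S$ be a point at which $p$ is twice
differentiable. Then $k\asymp n^{4/5}$ gives $\err=O_P(n^{-2/5})$.
\item On the mutual and the symmetric graph, $k\asymp n^{2/(d+2)}$ gives
$\err=O_P(n^{-1/(d+2)})$.
\end{itemize}
These three rates are optimal. For no sequence with $k\to\infty$ and $k/n\to0$
does the bound hold with $o_P$ in place of $O_P$ in all the examples of
Section~\ref{sec:ex}, in which $S$ is a hyperplane.

With the normalization \eqref{eq:theta} and $k\asymp\max\{1,n^{1-d/3}\}$, all
three graphs satisfy
\[
\xcut_n/(r\theta_k)=\xlim+O_P(n^{-1/\max\{3,d\}}).
\]
\end{theorem}

On the directed graph we can give the constants as well. For $\tau\ge0$ choose
$\varrho(\tau)\in[1,2]$ such that
$\Omega_\tau=B(0,\varrho(\tau))\cap\{z_d>-\tau\}$ has volume $\eta_d$. This is
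the shape of the neighborhood of a point at depth $\tau$ in a halfspace. For
$d\ge2$ let $M_\alpha(\tau)$ be the mean of $|z_1\sin\alpha+z_d\cos\alpha|$ over
$\Omega_\tau$, and put
\[
b(\alpha)=\int_0^1\Big(\frac{M_\alpha(\tau)}{M_\alpha(1)}-1\Big)d\tau,\qquad
\beta=\frac{1}{\eta_d^{1/d}P_S}\int_{S\cap\partial C}
p^{1-2/d}\,\frac{b(\alpha)}{\sin\alpha}.
\]
The last integral is $(d-2)$-dimensional, and in it $\alpha$ is the angle
between $S$ and $\partial C$. Next, let $\xi$ and $\zeta$ be the first
coordinates of independent uniform points in the unit ball and on the unit
sphere, and put
\[
\psi(\tau)=2\Pr(\xi>|\tau|)-\Pr(\zeta>|\tau+\xi|),\qquad
\Sigma^2=\frac{\eta_d^{1/d}}{(\E|\xi|)^2P_S}\int_\R\psi^2(\tau)\,d\tau.
\]
The function $\psi$ is even and continuous, negative for $1<|\tau|<2$, and zero
for $|\tau|\ge2$. In particular $\Sigma>0$.

\begin{theorem}[Bias and limit law on the directed graph]\label{thm:clt}
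Consider the unweighted directed graph with $k\to\infty$ and $k/n\to0$. There are
random variables $\mathcal Z_n$, converging in law to the standard normal
distribution, such that the following holds.
\begin{itemize}
\item For $d\ge2$, in the smooth case,
\[
\err=\frac{d+1}{2d^2k}+\beta r+o\Big(\frac1k+r\Big)
+\frac{\Sigma}{\sqrt{nr}}\,\mathcal Z_n.
\]
If $S\cap\partial C$ is non-empty and the intersection is orthogonal, then
$\beta>0$.
\item For $d=1$, if $S$ is a point at which $p$ is twice differentiable,
\[
\err=(\beta_1+o(1))\,r^2+\sqrt{\frac{4}{3k}}\,\mathcal Z_n,\qquad
\beta_1=\frac{5p'^2-2pp''}{16p^4}(S).
\]
\end{itemize}
\end{theorem}

\begin{theorem}[Uniform convergence]\label{thm:unif}
Let $d\ge2$, $1\le k=o(n)$ and $\sigma\ge r$. On each of the three graphs, almost
surely,
\[
\sup_{\text{$L$-regular partitions}}\Big|\frac{\xcut_n}{\xcut_n^*}-1\Big|
=O\big(r+(n^2r^{d+1})^{-1/(d+3)}\big),
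\]
and the right hand side tends to zero.
\end{theorem}

The results describe three sources of error. The first is the randomness of the
neighbor radius, which is accounted for by $\theta_k$. On the directed graph the
fluctuations of the radius average out to first order. An undirected graph always
selects the larger, or always the smaller, of two radii, and so turns
fluctuations of size $k^{-1/2}$ into a bias. The second source is geometric and
of order $r$. On the directed graph its leading part comes only from the places
where $S$ meets the boundary of the support. The third is sampling noise, which
is governed by the roughly $nr$ points near $S$.

Theorem~\ref{thm:unif} settles for the kNN graph the two extensions asked for by
\citet{MLH}. For $f\equiv1$ and $k\asymp n^{2/(d+2)}$ it shows that their rate
holds without the logarithm and simultaneously for all $L$-regular partitions.
Moreover, $\theta_k$ does not depend on the partition. So if $\xcut_n$ is
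minimized over any fixed family of $L$-regular partitions, the value of $\xlim$
at the minimizer tends to its infimum over the family. This is true even for
$k=1$.

\section{Examples where the rates are attained}\label{sec:ex}

\emph{Example 1.} Let $d\ge2$, let $p$ be uniform on a ball, and let $S$ be a
hyperplane through its center. Then $\beta>0$, so the two bias terms of the
directed graph cannot cancel. For $d\ge3$ we have
$(nr)^{-1/2}=r^{(d-2)/2}(r/k)^{1/2}=o(r+1/k)$. The error is then asymptotically
deterministic, and it is smallest for
\[
k\sim\Big(\frac{d+1}{2d\beta}\Big)^{d/(d+1)}n^{1/(d+1)}.
\]
With this $k$, Theorem~\ref{thm:all} and \eqref{eq:thetaexp} show that the
symmetric graph overestimates the limit and the mutual graph underestimates it.
Both errors have the much larger order $n^{-1/(2d+2)}$.

\medskip\noindent
\emph{Example 2.} Let $d=1$, $p(x)=1+x$ on $[-1/2,1/2]$ and $S=\{0\}$. Here
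$\beta_1=5/16$. On the directed graph with $k\sim n^{4/5}$, the variable
$n^{2/5}\err$ is asymptotically normal with mean $5/16$ and variance $4/3$.

\medskip\noindent
\emph{Example 3.} On an undirected graph the terms of order $k^{-1/2}$ and $r$
might cancel for a particular distribution, so we use two distributions. Take a
ball of volume $1/2$ centered on a hyperplane $S$. To obtain $C_1$ add two balls
of volume $1/4$, and to obtain $C_2$ add four balls of volume $1/8$. In each case
all balls are disjoint, and the added ones avoid $S$ and are placed symmetrically
about it. Let $p=1$ on $C_i$. The two supports agree near $S$, but their
boundaries have different areas. We show in Section~\ref{sec:mainproofs} that no
choice of $k$ produces a cancellation for both.

\section{Outlook}

The three kNN graphs share one limit, but they approach it at different speeds
and call for different values of $k$. We have proved a limit law only for the
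directed graph. On the undirected graphs the edges that are chosen by just one
endpoint should contribute to the limiting variance, and computing this
contribution remains open. We also do not know whether the second term in
Theorem~\ref{thm:unif} is sharp. Finally, our results for small $k$ rely on the
regularity of the surfaces: on a disconnected graph the minimum over all
partitions of the sample is zero.

\section{Proofs}\label{sec:proofs}

\subsection{Basic ideas}

We treat the cut and the volumes together. Throughout, $Z$ is either $\cut_n$, in
which case $j=1$, or $\vol_n(H^\pm)$, in which case $j=0$. The corresponding
starred quantity is $Z^*$. By Lemma~\ref{lem:T}, $Z^*\asymp n^2h^{d+j}$.

\emph{First step: Reduction to $Z$.} Both expressions in \eqref{eq:xcut} are
linear in the cut, and monotone and homogeneous of degree $-1$ in the volumes. So
relative errors of at most $\eps\le1/2$ in these three numbers cause a relative
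error of at most $4\eps$ in $\xcut$.

\emph{Second step: Bias.} We index each cut edge by the point where it crosses
$S$. We keep the exact law of the neighbor radii and freeze only the density.
This is why $k$ need not be large.

\emph{Third step: Variance.} For a finite set $Y$ put
$D_zZ(Y)=Z(Y\cup\{z\})-Z(Y)$. Let $X$ be the sample and
$X^i=X\setminus\{x_i\}$. We use two inequalities for bounded symmetric functions
of the sample. The inequality of \citet{ES} gives
\begin{equation}\label{eq:ES}
\Var Z\le n\,\E(D_{x_n}Z(X^n))^2.
\end{equation}
Theorem~2 of \citet{BBLM} gives, for $q\ge2$,
\begin{equation}\label{eq:BBLM}
\|Z-\E Z\|_q\le K\sqrt{q\|V\|_{q/2}},\qquad
V=\sum_i\E\big((Z-Z_i')^2\mid X\big),
\end{equation}
where $Z_i'$ is computed with $x_i$ replaced by an independent copy. Clearly
\begin{equation}\label{eq:V}
V\le2\sum_i(D_{x_i}Z(X^i))^2+2\sum_i\int(D_zZ(X^i))^2\,d\mu(z).
\end{equation}
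The gain over McDiarmid's inequality is that only about $nr$ points affect the
cut.

\emph{Fourth step: Leading terms.} On the directed graph the first order bias
cancels by symmetry away from $\partial C$. Near $\partial C$ we rescale to a
halfspace. For the limit law we show that $D_z\cut_n/k$ is asymptotically
deterministic, so that by \eqref{eq:ES} the cut is close to a sum of independent
variables.

\subsection{The bias term}

Let $\bar a(x,y)=\E(a(x_1,x_2)\mid x_1=x,x_2=y)$ and
$J(x,y)=f(|x-y|)\bar a(x,y)p(x)p(y)$, with $J=0$ unless $x,y\in C$. Let
$\Gamma_n$ be $2-\rho$ times the $(n-1)$-th arrival time of $P_0+P_1+P_2$. It has
the gamma distribution with shape $n-1$ and scale $1$. The finite sample version
of $R$ is
\[
\tilde R(x)=(T/(\Gamma_n\eta_dp(x)))^{1/d}.
\]

\begin{proposition}\label{pro:bias}
We have $|\E Z/Z^*-1|\le K(h+n^{-1/2})$.
\end{proposition}

\begin{proof}
Define
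\[
I_0(s)=\int J(s,s+z)\,dz,\qquad
I_1(s)=\int\!\!\int_0^1|z\cdot\nu(s)|\,J(s-tz,s+(1-t)z)\,dt\,dz.
\]
We claim that
\begin{equation}\label{eq:mean}
\E\vol_n(H)=n(n-1)\int_{H\cap C}I_0,\qquad
\E\cut_n=n(n-1)\Big(\int_{S_0}I_1+O(h^{d+3})\Big).
\end{equation}
The first identity is immediate. For the second, fix $z$. The map
$(s,t)\mapsto s-tz$ on $S\times[0,1]$ has Jacobian $|z\cdot\nu(s)|$. By the area
formula, $\int_{S_0}I_1$ is therefore the integral over $(x,z)$ of $J(x,x+z)$
times the number of points of $S$ on the segment $[x,x+z]$. Outside a null set,
this number is the indicator that $S$ separates $x$ from $x+z$, unless it is at
least two. In that case each of the points satisfies
$|z\cdot\nu(s)|\le L|z|^2$. This is trivial for $|z|\ge1/L$ and otherwise follows
from the graph representation of $S$. By the area formula again and
Lemma~\ref{lem:edge}, such segments contribute at most
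\[
K\int_{S_0}\int|z\cdot\nu|\,\one\{|z\cdot\nu|\le L|z|^2\}\,e^{-c|z|/h}\,dz\,ds
\le Kh^{d+3}.
\]

Let $\bar I_j(s)$ be obtained from $I_j(s)$ by replacing $J$ with
$p^2(s)f(|z|)\Pr(\tilde R(s)>|z|)$, and let $\bar I_j=0$ outside $C$. In polar
coordinates, $\bar I_0=p^2\E F_B(\tilde R)$ and $\bar I_1=2p^2\E F_C(\tilde R)$.
We show that
\begin{equation}\label{eq:local}
|I_j(s)-\bar I_j(s)|\le Kh^{d+j}(h+\chi(s)),\qquad
\chi=\min\{1,h^2/\delta_C^2\}.
\end{equation}
Put $u=|z|$ and $u_1=\min\{u_0,\delta_C(s)/3\}$, with $u_0$ from
Lemma~\ref{lem:edge}. By Lemma~\ref{lem:edge}(a) and \eqref{eq:mom} with
$\gamma=d+j$ and $\gamma=d+j+2$, the range $u>u_1$ contributes at most
$Kh^{d+j}\min\{1,h^2/u_1^2\}$ to either integral. If $s\notin C$, there is no
other contribution. If $s\in C$ and $u\le u_1$, then Lemma~\ref{lem:edge} and the
Lipschitz property of $p$ give
\[
|J-p^2(s)f(u)\Pr(\tilde R>u)|\le Kue^{-cu/h}+Kf(u)\Pr(|\tilde R-u|\le K_1u^2).
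\]
For a given value of $\tilde R$, the $u\le u_0$ with $|\tilde R-u|\le K_1u^2$ lie
in $[\tilde R/2,2\tilde R]$ and within $4K_1\tilde R^2$ of $\tilde R$.
Integrating against $u^{d+j-1}du$ and using \eqref{eq:mom}, we get at most
\[
Kh^{d+j+1}+K\E\big(\tilde R^{d+j+1}f(\tilde R/2)\big)\le Kh^{d+j+1}.
\]
This proves \eqref{eq:local}. Our assumptions on the boundary strips, summed over
dyadic scales, yield
\begin{equation}\label{eq:chi}
\int\chi\le Kh,\qquad\int_{\{\delta_C>Ah\}}\chi\le Kh/A\quad(A\ge1),
\end{equation}
for integrals over $C$ as well as over $S_0$. So replacing $I_j$ by $\bar I_j$ in
\eqref{eq:mean} causes a relative error $O(h)$.

It remains to replace $\tilde R$ by $R$. We have
\[
\Big|\int_R^{\tilde R}u^{d+j-1}f(u)\,du\Big|
\le K|\log(\Gamma_n/n)|\,\min\{\sigma,R+\tilde R\}^{d+j}.
\]
By the Cauchy--Schwarz inequality and Lemma~\ref{lem:T}, the expectation is at
most $Kn^{-1/2}h^{d+j}$.
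\end{proof}

\begin{lemma}[Edge probabilities]\label{lem:edge}
Let $u=|x-y|$.
\begin{itemize}
\item[(a)] $J(x,y)\le Ke^{-cu/h}$.
\item[(b)] There are constants $K_1$ and $u_0\le1/(2K_1)$ with the following
property. If $s\in C$ lies on $[x,y]$ and $u\le\min\{u_0,\delta_C(s)/3\}$, then
\[
\Pr(\tilde R(s)>u+K_1u^2)\le\bar a(x,y)\le\Pr(\tilde R(s)>u-K_1u^2).
\]
In this situation $\bar a(x,y)=\Pr(\tilde R(s)>u)$ if $p$ is constant on $C$, and
$\bar a(x,y)=\Pr(T>\Gamma_n\mu(B(x,u)))$ if the graph is directed.
\end{itemize}
\end{lemma}

\begin{proof}
(a) For $x\in C$ and $u\le2L$ we have $\mu(B(x,u))\ge cu^d$. By the exponential
Markov inequality, fewer than $k$ of $n-2$ points fall into this ball with
probability at most
\[
\min\{1,\exp(k-ck(u/r)^d)\}\le Ke^{-cu/r}.
\]
The same holds for $y$, and $f(u)\le e^{1-u/\sigma}$.

(b) The edge indicator is a non-increasing function of the numbers of the other
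$n-2$ points in three sets: the intersection of $B(x,u)$ and $B(y,u)$, and the
two set differences. Suppose first that their masses are
$\rho v,(1-\rho)v,(1-\rho)v$ with $v\le1/2$. Divided by the $(n-1)$-th arrival
time of $P_0+P_1+P_2$, the first $n-2$ arrival times form a uniform sample from
$[0,1]$, and each is assigned independently to one of the three processes. Hence
$(P_0,P_1,P_2)(v\Gamma_n)$ has exactly the multinomial law of the three numbers.
The edge probability is therefore $\Pr(T>v\Gamma_n)$. This gives the two
identities, because on the directed graph only the mass of $B(x,u)$ matters.

In general both balls lie in $B(s,2u)\subseteq C$. So the three masses lie
between those belonging to $v_\pm=(1\pm Ku)p(s)\eta_du^d$, and $v_+\le1/2$ if
$u_0$ is small. The three counts can be coupled monotonically in the masses, and
the bounds follow.
\end{proof}

\subsection{The variance term}

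\begin{proposition}\label{pro:var}
Let $m=nh^d$. Then $\Var(Z/Z^*)\le K(1+1/m)/(nh^j)\le K/N$. Moreover,
\[
\|Z-\E Z\|_q\le K(\sqrt y+y)\,Z^*
\]
in each of the following cases:
\begin{itemize}
\item[(a)] $\sigma\ge r$, $q\ge2$ and $y=q/(nr^j)$;
\item[(b)] $\sigma<r$, $q=2\log n$ and $y=qw/(n^2\sigma^{d+j})$, where $w=1$ if
$m\le n^{-1/4}$ and $w=m+\log n$ otherwise.
\end{itemize}
\end{proposition}

\begin{proof}
We may assume that all distances are distinct. Insert $z\in C$ into a finite set
$Y\subseteq C$. A pair whose edge indicator changes has one of two forms:
\begin{itemize}
\item $\{x,z\}$, where $z\to x$ or $x\to z$ after the insertion;
\item $\{x,y(x)\}$, where $x\to z$ after the insertion and $y(x)$ is the $k$-th
nearest neighbor of $x$ in $Y$.
\end{itemize}
By the cone argument of \citet{Stone}, a point is among the $k$ nearest neighbors
of at most $Kk$ others. So at most $Kk$ pairs change. Each of them is a radius of
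a closed ball that is centered at one of its two points, contains $z$, and
contains at most $k+1$ points of $Y$. If the pair contributes to the cut, this
ball meets $S$.

(a) We have $|D_zZ|\le Kk$, which gives $V\le Kk^2n$ for the volume. For the cut,
$D_zZ(X^i)=0$ unless $z$ lies in the set $U$ of Lemma~\ref{lem:U}. By
\eqref{eq:V} we get $V\le Kk^2(\#(X\cap U)+n\mu(U))$. In both cases
$\|V\|_{q/2}\le Kk^2(nr^j+q)$. Now apply \eqref{eq:BBLM} and $Z^*\asymp knr^j$.
The case $q=2$ is the variance bound.

(b) A changed pair of length $u$ has $|x-z|\le u$. If it contributes to the cut,
then also $\delta_S(x)\le u$ and $\delta_S(z)\le2u$. Hence
\begin{equation}\label{eq:kappa}
|D_zZ(Y)|\le K\sum_{x\in Y}\kappa(x,z),\qquad
\kappa(x,z)=\exp\Big(-\frac{|x-z|+j\delta_S(x)+j\delta_S(z)}{4\sigma}\Big).
\end{equation}
With \eqref{eq:ES} this gives $\Var Z\le Kn\sigma^j(m+m^2)$, which is the
variance bound. Next put $\Lambda=n^2\sigma^{d+j}$ and
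\[
Q=\sum_{i\ne l}\kappa(x_i,x_l),\qquad
Q'=n\sum_i\int\kappa(x_i,z)\,d\mu(z),\qquad
W=\sup_z\sum_ie^{-|x_i-z|/(4\sigma)}.
\]
By \eqref{eq:V} and \eqref{eq:kappa}, $V\le KW(Q+Q')$. Both $\E Q$ and $\E Q'$
are at most $K\Lambda$. The summands of $Q'$ are independent and lie in $[0,Km]$,
so $\|Q'\|_q\le K(\Lambda+qm)$ by Bernstein's inequality.

Further, $W$ is at most $K$ times the largest number of sample points in a cube
of the grid of side $\sigma$. This number is at least $l$ with probability at
most $n(Lm)^{l-1}/l!$. The latter is at most $e^{-l}$ for $l\ge K(m+\log n)$, and
at most $e^Ln^{(5-l)/4}$ if $m\le n^{-1/4}$. Therefore $\|W\|_q\le Kw$. Since
$m\le w$, \eqref{eq:BBLM} yields
\[
\|Z-\E Z\|_q\le K\sqrt{qw\,(\|Q\|_q+\Lambda+qw)}.
\]
The functional $Q$ satisfies \eqref{eq:kappa} too, so this inequality also holds
with $Q$ in place of $Z$. Solving it gives $\|Q\|_q\le K(\Lambda+qw)$.
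Substituting this back proves the claim.
\end{proof}

\begin{lemma}[The region that affects the cut]\label{lem:U}
There is a random set $U$ that contains every closed ball with center in $C$ and
radius at most $2L$ which meets $S$ and holds at most $k+2$ sample points. For
$q\ge1$ and $z\in C$ it satisfies
\[
\|\#(X\cap U)+n\mu(U)\|_q\le K(nr+q),\qquad
\Pr(z\in U)\le Ke^{-c\delta_S(z)/r}.
\]
\end{lemma}

\begin{proof}
Let $t_l=2^lAr$ for $l\ge0$. The constant $A$ is chosen such that
$n\mu(B(x,t_l))\ge6k2^l$ whenever $x\in C$ and $t_l\le L$. For these $l$, let
$\mathcal F_l$ consist of the balls of radius $t_l$ around a maximal
$t_l$-separated subset of $C\cap\{\delta_S\le4t_l\}$. There are at most
$Kr^{1-d}\le Knr$ of them. Call such a ball \emph{sparse} if it holds at most
$k+2$ sample points, which is at most half the expected number. Define $U$ as the
union of $\{\delta_S\le4t_0\}$ and the concentric dilates $5B$ of all sparse
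balls $B$.

Let $B(x,u)$ be as in the statement. If $u<2t_0$, it lies in
$\{\delta_S\le4t_0\}$. Otherwise $2t_l\le u<4t_l$ for some $l$. Then some
$B\in\mathcal F_l$ satisfies $B\subseteq B(x,u)\subseteq5B$, and this $B$ is
sparse. So $B(x,u)\subseteq U$.

A point $z$ lies in $5B$ for at most $K$ balls $B\in\mathcal F_l$, and only if
$9t_l\ge\delta_S(z)$. By Chernoff's bound each of them is sparse with probability
at most $\exp(-c2^l)$. Summing over $l$ gives the second inequality.

For a family $F$ of disjoint balls from $\bigcup_l\mathcal F_l$ put
\[
\lambda_F=n\sum_{B\in F}\mu(B),\qquad
U_F=\{\delta_S\le4t_0\}\cup\bigcup_{B\in F}7B.
\]
Then $n\mu(U_F)\le K(nr+\lambda_F)$, and all balls of $F$ are sparse with
probability at most $e^{-\lambda_F/8}$. Selecting disjoint sparse balls greedily,
by decreasing radius, produces a family with $U\subseteq U_F$. Write
$M(U)=\#(X\cap U)+n\mu(U)$. For fixed $F$ and $\eps\le1/2$ we have
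$\E e^{2\eps M(U_F)}\le e^{6\eps n\mu(U_F)}$. If $\eps$ is a small constant, the
Cauchy--Schwarz inequality gives
\[
\E e^{\eps M(U)}\le\sum_Fe^{K\eps(nr+\lambda_F)-\lambda_F/16}
\le e^{Knr}\prod_l\prod_{B\in\mathcal F_l}\big(1+e^{-n\mu(B)/32}\big)\le e^{Knr}.
\]
This implies the first inequality.
\end{proof}

\subsection{The leading terms on the unweighted graphs}

In this subsection $f\equiv1$, $k\to\infty$ and $r\to0$. We write
$\ell(s)=r(\eta_dp(s))^{-1/d}$ for the typical neighbor radius at $s$.

\begin{proposition}[Leading bias]\label{pro:lead}\hfill
\begin{itemize}
\item[(a)] On the directed graph, in the smooth case with $d\ge2$,
$\E\cut_n/\cut_n^*=1+\beta r+o(r)$.
\item[(b)] On the directed graph with $d=1$, if $S$ is a point at which $p$ is
twice differentiable,
$\E\cut_n/\cut_n^*=1+\beta_1r^2+o(r^2)+O(n^{-1/2})$.
\item[(c)] For each undirected graph there is a constant $b_0\ne0$, depending
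only on $d$, such that in the smooth case with $p=1$ on $C$,
\[
\frac{\E\vol_n(H)}{\vol_n^*(H)}
=1+b_0\frac{\area(H\cap\partial C)}{\eta_d^{1/d}\mu(H)}\,r+o(r)+O(n^{-1/2}).
\]
\end{itemize}
\end{proposition}

\begin{proof}
As in Proposition~\ref{pro:bias}, passing from $\tilde R$ to $R$ costs
$O(n^{-1/2})$, which is $o(r)$ for $d\ge2$. For (a) and (c) we thus need the
limit of the integral of $\Psi_n=r^{-d-j-1}(I_j-\bar I_j)$.

\emph{Points off the boundary.} We show that $\Psi_n(s)\to0$ for fixed
$s\notin\partial C$. If $s\notin C$ or $p$ is constant, only the range $u>u_1$ in
the proof of \eqref{eq:local} contributes, and $\Psi_n(s)=O(r)$.

Now let the graph be directed and let $s\in S$ be interior to $C$. Write
$z=u\omega$ with $|\omega|=1$, and put $x=s-tz$ and $y=x+z$. Define $\varphi(u)$
by $\eta_dp(s)\varphi(u)^d=\mu(B(x,u))$. By Lemma~\ref{lem:edge}, up to an error
that is exponentially small in $1/r$, $I_1(s)=\E\Phi(\tilde R(s))$ with
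\[
\Phi(v)=\int_{|\omega|=1}|\omega\cdot\nu|\int_0^1\!\!\int_0^{u_1}
u^d\,p(x)p(y)\,\one\{\varphi(u)<v\}\,du\,dt\,d\omega.
\]
Let $g_1=\nabla p(s)/p(s)$. Uniformly in $t$ and $\omega$,
\[
\varphi(u)=u\big(1-\tfrac td\,u\,\omega\cdot g_1+o(u)\big),\qquad
p(x)p(y)=p^2(s)\big(1+(1-2t)\,u\,\omega\cdot g_1+o(u)\big).
\]
The first order terms are odd in $\omega$ and integrate to zero. As $\Phi$ is
bounded, we get $|\Phi(v)-2p^2(s)F_C(v)|\le v^{d+2}\eps(v)$ for a bounded
function $\eps$ with $\eps(0+)=0$. By the Cauchy--Schwarz inequality and
Lemma~\ref{lem:T}, $\E(\tilde R^{d+2}\eps(\tilde R))=o(r^{d+2})$. So
$\Psi_n(s)\to0$.

By \eqref{eq:local}, $|\Psi_n|\le\min\{K,|\Psi_n|\}+K\chi/r$. Dominated
convergence and \eqref{eq:chi} now give
\begin{equation}\label{eq:far}
\limsup_n\int_{\{\delta_C>Ar\}}|\Psi_n|\le K/A.
\end{equation}

\emph{The boundary layer.} Parametrize $\{\delta_C\le Ar\}$ by a point $s_0$ of
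$\partial C$ (of $S\cap\partial C$ if $j=1$) and the signed distance $\tau\ell$
to $\partial C$. Here $\ell=\ell(s_0)$, and $\tau>0$ inside $C$. The volume
element is $(1+o(1))\,\ell\,ds_0\,d\tau$. By transversality, the area element of
$S$ is $(1+o(1))\,\ell\,ds_0\,d\tau/\sin\alpha$.

Fix $(s_0,\tau)$ and rescale by $1/\ell$. Then $C$ tends to the halfspace
$\{x_d>0\}$, and $p$ tends to $p(s_0)$ on it. Since $k\to\infty$, Chebyshev's
inequality shows that $\bar a$ converges almost everywhere to the indicator
$a_\infty(x,y)$ that $x_d,y_d>0$ and that $|x-y|$ is less than
\[
\varrho(x_d),\qquad\min\{\varrho(x_d),\varrho(y_d)\},\qquad
\max\{\varrho(x_d),\varrho(y_d)\}
\]
for the directed, the mutual and the symmetric graph, respectively.
Lemma~\ref{lem:edge}(a) allows us to pass to the limit under the integrals. Also
$\E\tilde R^{d+j}\sim\ell^{d+j}$.

For the directed cut, $(I_1-\bar I_1)/(p^2(s_0)\ell^{d+1})$ thus tends to
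\[
\int\!\!\int_0^1|z\cdot\nu|\,\one\{\tau-tz_d>0,\ z\in\Omega_{\tau-tz_d}\}\,dt\,dz
-\one\{\tau>0\}\,\eta_dM_\alpha(1),
\]
which vanishes for $|\tau|>4$. Integrate over $\tau<5$ and substitute
$\tau'=\tau-tz_d$. The shift of the upper limit adds
$-\frac12\int_{B(0,1)}|z\cdot\nu|z_d\,dz=0$. So the integral equals
$\eta_dM_\alpha(1)b(\alpha)$, where $M_\alpha(1)=\E|\xi|$ for all $\alpha$.
Together with \eqref{eq:far}, letting $A\to\infty$, we obtain
\[
\int_{S_0}(I_1-\bar I_1)=\eta_d\,\E|\xi|\int_{S\cap\partial C}
p^2\ell^{d+2}\frac{b(\alpha)}{\sin\alpha}+o(r^{d+2}).
\]
Dividing by $\int_{S_0}\bar I_1\sim\eta_d\,\E|\xi|\int_{S\cap C}p^2\ell^{d+1}$
proves (a).

For the volume the same passage to the limit gives (c) with
\[
b_0=\int_0^\infty\Big(\frac1{\eta_d}\int a_\infty(\tau e_d,y)\,dy-1\Big)d\tau.
\]
For the directed kernel the integrand would vanish identically. The symmetric
kernel is at least as large as the directed one, and the mutual kernel is at most
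as large. The pairs with $\varrho(y_d)<|x-y|<\varrho(x_d)$ have positive measure:
take $x_d$ small and $y$ near $x+ue_d$ with $1<u<\varrho(x_d)$. Hence $b_0>0$ for
the symmetric graph and $b_0<0$ for the mutual graph.

\emph{Dimension one.} A segment meets $S$ at most once, so \eqref{eq:mean} has no
error term. We expand $\Phi$ one order further. With $g_2=p''(s)/p(s)$ and
$\omega=\pm1$,
\begin{align*}
\varphi(u)&=u-g_1t\omega u^2+g_2\big(\tfrac{t^2}2+\tfrac16\big)u^3+o(u^3),\\
\varphi^{-1}(v)&=v+g_1t\omega v^2
+\big(2g_1^2t^2-g_2(\tfrac{t^2}2+\tfrac16)\big)v^3+o(v^3),\\
\frac{p(x)p(y)}{p^2(s)}&=1+g_1(1-2t)\omega u
+\Big(g_2\frac{t^2+(1-t)^2}2-g_1^2t(1-t)\Big)u^2+o(u^2).
\end{align*}
Integration gives
$\Phi(v)=p^2(s)v^2\big(1+(\frac54g_1^2-\frac12g_2)v^2+o(v^2)\big)$. The remainder
is handled as above. Since $\E\tilde R^4/\E\tilde R^2\sim r^2/(4p^2(s))$, this
proves (b).
\end{proof}

\begin{proposition}[Fluctuations]\label{pro:clt}
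On the directed graph, $\sqrt{nr}\,(\cut_n/\E\cut_n-1)$ converges in law to the
normal distribution with mean zero and variance $\Sigma^2$.
\end{proposition}

\begin{proof}
Fix $s\in S$ in the interior of $C$ and $\tau\ne0$. Put $\ell=\ell(s)$ and
$z=s+\tau\ell\nu$. We first show that
\begin{equation}\label{eq:addone}
D_z\cut(X^n)/k\to\psi(\tau)\quad\text{in }L^2.
\end{equation}
We have $D_z\cut(X^n)=\sum_{i<n}(A_i+A_i'-A_i'')$, where
\begin{itemize}
\item $A_i$ indicates that $z\to x_i$ and that $S$ separates $z$ from $x_i$;
\item $A_i'$ indicates that $x_i\to z$ and that $S$ separates $z$ from $x_i$;
\item $A_i''$ indicates that $x_i\to z$ and that $S$ separates $x_i$ from its
former $k$-th neighbor $y(x_i)$.
\end{itemize}
Condition on $x_i=z+\ell w_i$ for $i=1,2$. The neighbor radii of $z,x_1,x_2$ are
$(1+o_P(1))\ell$, and the rescaled surface tends to its tangent plane. So for
almost all $(w_1,w_2)$, both $A_i$ and $A_i'$ converge in probability to the
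indicator that $|w_i|<1$ and $\tau(\tau+w_i\cdot\nu)<0$. By
Lemma~\ref{lem:dir}, $A_1''$ and $A_2''$ are asymptotically independent, with
limiting means $\one\{|w_i|<1\}\Pr(\zeta>|\tau+w_i\cdot\nu|)$.

As in Lemma~\ref{lem:edge}(a), the conditional means are at most $Ke^{-c|w_i|}$.
The conditional means of the products are at most the smaller of the two bounds,
hence at most $Ke^{-c(|w_1|+|w_2|)}$. Also $np(s)\ell^d/k=1/\eta_d$. Dominated
convergence now gives the first and second moments of the three sums divided by
$k$; the diagonal terms are $O(1/k)$. It follows that they converge in $L^2$ to
$\Pr(\xi>|\tau|)$, $\Pr(\xi>|\tau|)$ and $\Pr(\zeta>|\tau+\xi|)$. This proves
\eqref{eq:addone}.

Let $\phi_n(z)=\psi(\delta_S(z)/\ell(z))$ for $z\in C$. By \eqref{eq:ES},
\[
\Var\Big(\cut_n-k\sum_i\phi_n(x_i)\Big)
\le nk^2\int\E\big(D_z\cut(X^n)/k-\phi_n(z)\big)^2\,d\mu(z).
\]
By Lemma~\ref{lem:U} the integrand is at most $Ke^{-c\delta_S(z)/r}$. We use
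normal coordinates around $S$ and recall that $\area(S\cap\partial C)=0$. Then
\eqref{eq:addone} and dominated convergence show that the right hand side is
$o(nk^2r)$. In the same coordinates,
\[
\Var\sum_i\phi_n(x_i)\sim nr\,\eta_d^{-1/d}P_S\int\psi^2\to\infty.
\]
The summands are independent and bounded, so Lindeberg's theorem applies.
Finally, $\E\cut_n\sim nkr\,\eta_d^{-1/d}P_S\,\E|\xi|$ by
Proposition~\ref{pro:bias}.
\end{proof}

\begin{lemma}[Directions of the $k$-th neighbors]\label{lem:dir}
Let $s$ be interior to $C$, and let $\ell=\ell(s)$, $x=s+\ell w$ and
$x'=s+\ell w'$, where $w,w'$ are fixed and $|w-w'|\notin\{0,1,2\}$. Let $y,y'$ be
the $k$-th nearest neighbors of $x,x'$ in the set consisting of $x$, $x'$ and
$n-3$ sample points. Then the directions of $y-x$ and $y'-x'$ converge in law to
independent uniform directions.
\end{lemma}

\begin{proof}
The distances $u=|y-x|$ and $u'=|y'-x'|$ are $(1+o_P(1))\ell$. So for a small
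fixed $\eps$ we may assume that both lie between $(1-\eps)\ell$ and
$(1+\eps)\ell$, and then $y\ne x'$ and $y'\ne x$. Given $u$, the point $y$ has
density proportional to $p$ on its sphere, so its direction is asymptotically
uniform. The event $y=y'$ forces this direction to approach the closed null set
$\{\omega:|w+\omega-w'|=1\}$. Hence $\Pr(y=y')\to0$.

Off the diagonal, $(y,y')$ has the density
\[
(n-3)(n-4)\,p(y)p(y')\,\Pi_{u,u'}(k-1-i,\,k-1-i').
\]
Here $\Pi_{u,u'}(l,l')$ is the probability that $n-5$ sample points put $l$
points into $B(x,u)$ and $l'$ points into $B(x',u')$. The number $i$ counts which
of $x',y'$ lie in the first ball, and $i'$ counts which of $x,y$ lie in the
second.

Write $\Pi_{u,u'}$ as a sum of multinomial probabilities, indexed by the number
of points in the intersection of the balls. As $w\ne w'$, the expected count in
each of the two set differences is of order $k$. The terms in which one of these
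two counts differs from its mean by more than $\eps k$ sum to
$O(e^{-c_\eps k})$. Moving one point from a set difference to the outside of both
balls multiplies a term by $1+o(1)$ times the ratio of that count to its mean. So
each of the other terms changes by a factor $1+O(\eps)$ when $i$ and $i'$ are
replaced by zero. Moreover, $p(y)p(y')=(1+o(1))p^2(s)$. Up to a factor
$1+O(\eps)$ and an error of total mass $O(k^2e^{-c_\eps k})$, the density is
therefore a function of $(u,u')$ alone. Let $n\to\infty$ and then $\eps\to0$.
\end{proof}

\subsection{The main theorems}\label{sec:mainproofs}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
The first statement follows from Propositions~\ref{pro:bias} and~\ref{pro:var},
because $N\le n$. For the second take $q=2\log n$. By Markov's inequality,
$|Z-\E Z|$ exceeds $e\|Z-\E Z\|_q$ with probability at most $n^{-2}$. By the
Borel--Cantelli lemma it remains to check that $y\to0$ in
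Proposition~\ref{pro:var}, and $j=1$ is the worse case.

If $\sigma\ge r$, then $y=2\log n/N$, which also gives the rate. If $\sigma<r$
and $m\le n^{-1/4}$, then $y\le2\log n/N$. In the remaining case
\[
y=\frac{2\log n}{nh}+\frac{2\log^2n}{n^2h^{d+1}}.
\]
The first term is at most $2\log n/N$. For $d=1$ the second is at most
$2(\log n/N)^2$. For $d\ge2$ it tends to zero since
$n^2h^{d+1}=nm(m/n)^{1/d}\ge n^{1/8}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:as}]
In all cases $h\to0$ and $N/\log n\to\infty$, so we only have to evaluate
$\xcut_n^*$. For unit weights use \eqref{eq:theta} and \eqref{eq:thetaexp}. For
Gaussian weights with $r/\sigma\to0$, the bound $1-f(u)\le u^2/(2\sigma^2)$ shows
that $Z^*$ differs from its unweighted value by a factor $1+O(r^2/\sigma^2)$. If
$k\not\to\infty$, then $k$ is constant along a subsequence, on which
$\err\to\theta_k-1$. By Lemma~\ref{lem:T} this is positive for the directed and
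the symmetric graph.

If $r/\sigma\to\infty$, then $R/\sigma\to\infty$ in probability by
Lemma~\ref{lem:T}, and $F_C(\infty)/F_B(\infty)=\sigma/\sqrt{2\pi}$. If
$r/\sigma\to\lambda$ and $k\to\infty$, then
$R/\sigma\to\lambda(\eta_dp)^{-1/d}$ in probability. In both cases bounded
convergence applies to $F_C(R)/\sigma^{d+1}$ and $F_B(R)/\sigma^d$.
\end{proof}

For the next two proofs let $\bias$ be the value that $\err$ takes when the cut
and the volumes are replaced by their expectations, and put
$Y_n=\cut_n/\E\cut_n-1$. If $k\to\infty$ and $r\to0$,
Propositions~\ref{pro:bias} and~\ref{pro:var} give
\begin{equation}\label{eq:split}
\begin{gathered}
\err=\bias+(1+\bias)Y_n+O_P(n^{-1/2}),\\
\bias=\theta_k-1+O(r+n^{-1/2}),\qquad\E Y_n=0,\qquad\E Y_n^2\le K/(nr).
\end{gathered}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:clt}]
On the directed graph $\E\vol_n(H)=nk\mu(H)=\vol_n^*(H)$, and therefore
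$1+\bias=\theta_k\,\E\cut_n/\cut_n^*$. Insert \eqref{eq:thetaexp} and
Propositions~\ref{pro:lead} and~\ref{pro:clt} in \eqref{eq:split}. Terms of order
$n^{-1/2}$, and for $d=1$ those of order $1/k$, are $o((nr)^{-1/2})$ and are
absorbed in $\mathcal Z_n$. For $d=1$ we have $nr=k$ and
$\psi(\tau)=(1-|\tau|)_+-\frac14(2-|\tau|)_+$. This gives $\int\psi^2=1/6$ and
$\Sigma^2=4/3$.

It remains to show that $b(\pi/2)>0$. The mean of $|z_1|$ over a horizontal slice
of $B(0,\varrho(\tau))$ decreases with $|z_d|$. So its mean over the cap
$\{z_d\le-\tau\}$ is at most its mean over the lower half ball, which equals its
mean over the ball. Removing the cap therefore does not lower the mean, and
$M_{\pi/2}(\tau)\ge\varrho(\tau)M_{\pi/2}(1)$. Finally, $\varrho(\tau)>1$ for
$\tau<1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rates}]
By Theorem~\ref{thm:all}, $(1+\err)/\theta_k=1+O_P(r+(nr)^{-1/2})$. With
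\eqref{eq:thetaexp} this gives all the upper bounds except the one for the
directed graph with $d=1$, which follows from Theorem~\ref{thm:clt}.

For the lower bounds we use the following observation. Suppose that
$\err=o_P(\eps_n)$, where $\eps_n\ge c(nr)^{-1/2}$. By \eqref{eq:split},
$(\bias+(1+\bias)Y_n)/\eps_n\to0$ in probability. The variables $Y_n/\eps_n$ are
centered and bounded in $L^2$, hence uniformly integrable. It follows that
$\bias=o(\eps_n)$.

On the directed graph with $d\ge2$ take Example~1 and $\eps_n=r+1/k$. Then
$\eps_n\ge cn^{-1/(d+1)}$ and $\eps_n\ge(r/k)^{1/2}\ge(nr)^{-1/2}$. As
$\beta>0$, we have $\bias\asymp\eps_n$, so $\err$ is not $o_P(\eps_n)$. For $d=1$
take Example~2. By Theorem~\ref{thm:clt}, $\err$ is not $o_P(r^2+k^{-1/2})$, and
$r^2+k^{-1/2}\ge cn^{-2/5}$.

On an undirected graph take Example~3 and $\eps_n=r+k^{-1/2}$. This is at least
$cn^{-1/(d+2)}$ and at least $(nr)^{-1/2}$. Suppose that $\err=o_P(\eps_n)$ for
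both supports, so that both biases are $o(\eps_n)$. The two functions $J$ agree
on separated pairs closer than a fixed distance. By Lemma~\ref{lem:edge}(a), the
ratio of the two expected cuts is thus $1+o(r)$. By symmetry and
Proposition~\ref{pro:lead}(c), the two biases differ by
$c'r+o(r)+O(n^{-1/2})$ with $c'\ne0$. Since $n^{-1/2}=o(k^{-1/2})$, this forces
$r=o(k^{-1/2})$. But then \eqref{eq:split} gives $\theta_k-1=o(k^{-1/2})$, which
contradicts \eqref{eq:thetaexp}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unif}]
Like \citet{APP}, we cover the class of partitions. Put
$t=(n^2r^{d+1})^{-1/(d+3)}$ and $\eps=tr$. Then $t\le n^{-c}$ and
$\eps^{-(d-1)/2}=nrt^2$.

Cover $C$ by $K$ fixed balls of radius $1/(2L)$. For an $L$-regular partition,
each of them lies in $H^+$, or lies in $H^-$, or is contained in a graph patch
given by a point $s$, an orthogonal matrix and a function $g$. We record these
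data to precision $\eps$, using the supremum norm on the unit ball for $g$. By
\citet{KT}, a bounded set of $C^2$ functions on a ball in $\R^{d-1}$ has an
$\eps$-net with at most $\exp(K\eps^{-(d-1)/2})$ elements. So there are at most
$\exp(Knrt^2)$ records. Choose one $L$-regular representative for each record
that occurs. Inside $C$, all partitions with this record differ from the
representative only within a fixed set $G$. It is a union of $K$ strips of height
$K\eps$ around the graphs, so $\mu(G)\le K\eps$.

Let $q=Anrt^2$ with a large constant $A$. By Proposition~\ref{pro:var}(a) and
Chernoff's bound, with probability at least $1-4e^{-q}$ a given representative
satisfies
\[
|Z-\E Z|\le KtZ^*\quad\text{for the cut and both volumes},\qquad
\#(X\cap G)\le K(n\eps+q)\le Kn\eps.
\]
Since $nrt^2\ge n^c$, a union bound and the Borel--Cantelli lemma show that
almost surely this holds for all representatives once $n$ is large.

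Moving one vertex to the other side changes $Z$ by at most $Kk$. So on passing
from a representative to another partition with the same record, both $Z$ and
$\E Z$ change by at most $Kkn\eps=Ktn^2r^{d+1}\le KtZ^*$. Hence
$|Z-\E Z|\le KtZ^*$ for all $L$-regular partitions. Proposition~\ref{pro:bias}
holds with the same constant for all of them, and $n^{-1/2}\le t$.
\end{proof}

\subsection{The random radius and the factor $\theta_k$}

Ratios of gamma functions like the one below are familiar from nearest neighbor
entropy estimators \citep{LPS}, and the overlap $\rho$ from the study of mutual
neighbors \citep{Schilling}.

\begin{lemma}\label{lem:T}
For $1\le\gamma\le8d$ and $\hat R\in\{R,\tilde R\}$ we have
$\E\hat R^\gamma\le Kr^\gamma$ and
\begin{equation}\label{eq:mom}
\int_0^\infty u^{\gamma-1}f(u)\Pr(\hat R>u)\,du\le Kh^\gamma,\qquad
\E\big(\hat R^\gamma f(\hat R/2)\big)\le Kh^\gamma.
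\end{equation}
If $k\to\infty$, then $\E\hat R^\gamma\sim r^\gamma(\eta_dp)^{-\gamma/d}$.
Furthermore, $\Pr(T\le\eps k)\le2\eps$ and $Z^*\asymp n^2h^{d+j}$. The expansions
\eqref{eq:thetaexp} hold, and $\theta_k>1$ for the directed and the symmetric
graph.
\end{lemma}

\begin{proof}
Each $T_i$ is gamma distributed with shape $k$, and $T$ equals $T_1$ or $T_2$.
Thus $\E T^{18}\le Kk^{18}$, and $\E\Gamma_n^{-18}\le Kn^{-18}$. By the
Cauchy--Schwarz inequality, $\E\hat R^{9d}\le Kr^{9d}$. This gives the moment
bounds and, by uniform integrability, the asymptotics. Using either $f\le1$ or
$f(u)\le e^{1-u/\sigma}$, we obtain \eqref{eq:mom} and the upper bound on $Z^*$.

By Markov's inequality,
$\Pr(T_i\le\eps k)=\Pr((P_0+P_i)(\eps k)\ge k)\le\eps$. In particular, $R\ge cr$
with probability at least $1/2$. As $f\ge1/2$ on $[0,\sigma]$, the lower bound on
$Z^*$ follows.

For the directed and the symmetric graph $\E T\ge k$, so $\theta_k>1$ by Jensen's
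inequality. For the directed graph, Stirling's series gives
\[
\theta_k=\frac{\Gamma(k+1+1/d)}{k^{1/d}\,\Gamma(k+1)}
=1+\frac{d+1}{2d^2k}+O(k^{-2}).
\]
For all three graphs $\E(T/k-1)^2\le2/k$. Since
$|x^{1+1/d}-1-(1+1/d)(x-1)|\le K(x-1)^2$ for $x\ge0$, we get
\[
\theta_k=1+\frac1d\,\E(T/k-1)+O(1/k).
\]
By the central limit theorem for the three Poisson processes,
$(T_1-k,T_2-k)/\sqrt k$ converges in law to a pair of standard normal variables
with correlation $\rho$. It is also bounded in $L^2$. The maximum and the minimum
of such a pair have the means $\pm\sqrt{(1-\rho)/\pi}$, which proves
\eqref{eq:thetaexp}.
\end{proof}

\end{document}
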